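\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title[Sharp timescale separation for an actor-critic gradient flow]{Sharp timescale separation and convergence rate of an actor-critic gradient flow for entropy regularised MDPs in general spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the actor-critic gradient flow for entropy regularised Markov decision processes (MDPs) on Polish spaces, with a mirror descent actor and an on-policy linear temporal difference critic, under $Q$-function realisability.
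Zorba, \v{S}i\v{s}ka and Szpruch obtained the rate $e^{-\tau t/2}$ for the best policy along the flow, where $\tau$ is the regularisation parameter, provided that the timescale separation $\eta_t$ grows exponentially.
We prove global convergence as soon as $\lambda_\beta(1-\gamma)^2\liminf_t\eta_t$ exceeds the supremum norm of the cost plus an entropy term which vanishes with $\tau$.
Here $\gamma$ is the discount factor and $\lambda_\beta$ is the least eigenvalue of the feature Gram matrix.
The value of the current policy then converges, uniformly over states, at the rate $e^{-2\tau t}$, and this rate is exact.
For $\gamma\ge1/2$ and weak regularisation the condition is optimal up to an absolute constant: below it we construct realisable MDPs in which the flow has a periodic orbit far from the optimum.
\end{abstract}

\maketitle

\section{Introduction}

An actor-critic method improves a policy using an estimate of its $Q$-function that is being learned at the same time.
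The estimate lags behind the policy, and the classical remedy is to let the critic run faster than the actor \cite{borkar,konda}.
The ratio $\eta_t$ of the two speeds is called the timescale separation.
It measures how much policy evaluation is spent on each unit of policy improvement, so one would like to know how small it can be.

Zorba, \v{S}i\v{s}ka and Szpruch \cite{ZSS} analysed a continuous-time model of this situation for entropy regularised MDPs on Polish spaces.
The actor follows a Fisher--Rao flow and the critic performs on-policy temporal difference (TD) learning with linear features.
Their main result \cite[Theorem 6.3]{ZSS} states that for $0<\tau<1$ and $\eta_t=\eta_0e^{k_1t}$, with $\eta_0$ and $k_1$ large enough,
\begin{equation}\label{eq:old}
\min_{r\in[0,t]}V^{\pi_r}_\tau(\rho)-V^*_\tau(\rho)=O\big(e^{-\tau t/2}\big).
\end{equation}
We work with the same flow and the same three assumptions.
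We replace the exponentially growing separation by an explicit constant, show that this constant has the right order, and find the exact rate of convergence.

\subsection{Related works}

The closest work after \cite{ZSS} is its discrete-time sequel \cite{ZSS2}.
With one TD step per policy update, it gives a best-iterate bound with an error floor proportional to the ratio of the step sizes, for finite action spaces or small $\gamma$.
Linear convergence is obtained there with a linearly growing number of TD steps and a concentrability assumption.

For finite MDPs, Chen, Li, Sun and Wei \cite{CLSW} prove linear convergence of regularised policy mirror descent with one TD update per step, for every actor step size.
Their critic is tabular and its coordinates are updated with fixed weights.
Theorem~\ref{thm:cycle} below shows that such unconditional convergence fails for the flow with an on-policy linear critic.
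Sample-based single-timescale schemes are analysed in \cite{OG,HC}, among others.
As in those works, we couple a drift inequality for the actor with one for the critic.

With an exact critic, Kerimkulov et al.\ \cite{KLSSZ} obtain the rate $e^{-\tau t}$ on Polish spaces.
Liu, Li and Wei \cite{LLW} find the tight local rate of the tabular entropy regularised natural policy gradient method, again with exact evaluation.
It is the discrete counterpart of our exponent $2\tau$.

Two of our tools are adapted from other settings.
The description of the TD drift by a Dirichlet form is due to Ollivier \cite{Oll} and Liu and Olshevsky \cite{LO} for stationary chains.
The total variance argument is a version of the one used by Azar, Munos and Kappen \cite{AMK}.

\subsection{Our Contribution}

The question we answer is the following.

\textit{``How much faster than the actor must the critic be, and how quickly does the flow then converge?''}

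There are two obstacles.
The relative entropy has no a priori bound on a general action space, and the bounds of \cite{ZSS} for general $\gamma$ grow exponentially in time.
Moreover, estimating the motion of the critic's target in the supremum norm loses powers of both $1-\gamma$ and $\lambda_\beta$.
Our results are as follows.

\begin{itemize}
\item For all $\gamma\in(0,1)$, $\tau>0$ and all initial data, the flow converges if
\[
\lambda_\beta(1-\gamma)^2\liminf_{t\to\infty}\eta_t>|c|_\infty+\tau(1+L_*),
\]
see Theorem~\ref{thm:main}.
The constant $L_*$ is always finite and does not depend on the initial data or on $\eta$.
It is at most $\ln|A|$ for finitely many actions with uniform reference measure, and in general $\tau L_*\to0$ as $\tau\to0$.
\item Under this condition \eqref{eq:old} improves to $\sup_s\big(V^{\pi_t}_\tau(s)-V^*_\tau(s)\big)=O(e^{-2\tau t})$.
The exponent cannot be increased in any MDP whose reference measure is not a point mass, see Theorem~\ref{thm:rate}.
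\item The convergence theorem becomes false if the right-hand side of the condition is multiplied by a sufficiently small absolute constant, see Theorem~\ref{thm:cycle} and Corollary~\ref{cor:sharp}.
Thus, for $\gamma\ge1/2$ and weak regularisation, the separation needed in the worst case has order $|c|_\infty/(\lambda_\beta(1-\gamma)^2)$.
The entropy term cannot be dropped either, see Corollary~\ref{cor:zero}.
\end{itemize}

\subsection{Notation}

For a Polish space $E$ we write $\mathcal P(E)$ for the Borel probability measures and $B_b(E)$ for the bounded Borel functions, with supremum norm $|\cdot|_\infty$.
The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$ and the Euclidean norm is $|\cdot|$.
Kernels act on functions from the left and on measures from the right.
Thus, for $P\in\mathcal P(S|S\times A)$ and $\pi\in\mathcal P(A|S)$,
\[
Pf(s,a)=\int_S f(s')P(ds'|s,a),\qquad \pi F(s)=\int_A F(s,a)\pi(da|s).
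\]
We regard $\Var_\pi(F)=\pi[F^2]-(\pi F)^2$ and $\KL(\pi|\pi')=\pi\big[\ln\frac{d\pi}{d\pi'}\big]$ as functions of the state.
The symbol $\propto$ means equality after normalisation at each state.

\subsection{Entropy regularised Markov Decision Processes}

Fix Polish spaces $S$ and $A$, a transition kernel $P$, a cost $c\in B_b(S\times A)$, a discount factor $\gamma\in(0,1)$, a reference measure $\mu\in\mathcal P(A)$ and $\tau>0$.

\begin{definition}[Admissible policies]
A policy belongs to $\Pi_\mu$ if $\pi(da|s)\propto e^{f(s,a)}\mu(da)$ for some $f\in B_b(S\times A)$.
\end{definition}

For $\pi\in\Pi_\mu$ the regularised running cost, the occupancy kernel and the value functions are
\[
c^\pi=c+\tau\ln\frac{d\pi}{d\mu},\qquad
D^\pi=(1-\gamma)\sum_{n\ge0}\gamma^n(\pi P)^n,\qquad
V^\pi_\tau=\frac{D^\pi\pi c^\pi}{1-\gamma},\qquad
Q^\pi_\tau=c+\gamma PV^\pi_\tau .
\]
We put $V^\pi_\tau(\rho)=\int V^\pi_\tau\,d\rho$.
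The function $Q^\pi_\tau$ is the fixed point of
\[
\mathrm T^\pi F=c+\gamma P\pi F+\gamma\tau P\KL(\pi|\mu).
\]
There is a policy $\pi^*\in\Pi_\mu$ which minimises the value at every state (Appendix~\ref{app:known}).
Its value functions are denoted by $V^*_\tau$ and $Q^*_\tau$.

\section{Mirror Descent and the Fisher--Rao Gradient Flow}

The soft advantage $A^\pi_\tau=Q^\pi_\tau+\tau\ln\frac{d\pi}{d\mu}-V^\pi_\tau$ satisfies $\pi A^\pi_\tau=0$.
A mirror descent step of length $h$ replaces $\pi$ by the policy proportional to $e^{-hA^\pi_\tau}\pi$.
As $h\to0$ this formally becomes the Fisher--Rao flow
\[
\partial_t\ln\frac{d\pi_t}{d\mu}=-A^{\pi_t}_\tau
\]
of \cite{KLSSZ}.
The entropy term damps the log-density at rate $\tau$, and the optimality gap is quadratic in the error of the log-density.
This suggests the rate $e^{-2\tau t}$, which we shall obtain with a learned critic.

\section{Actor Critic Methods}

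Let $\phi:S\times A\to\mathbb R^N$ be measurable and write $Q_\theta=\inner{\theta}{\phi}$.
The actor uses the approximate advantage
\[
A(\theta,\pi)=Q_\theta+\tau\ln\frac{d\pi}{d\mu}-\pi\Big[Q_\theta+\tau\ln\frac{d\pi}{d\mu}\Big].
\]
The critic is trained on the occupancy measure of the current policy, started from a fixed $\beta\in\mathcal P(S\times A)$.
This measure and the TD semi-gradient are
\[
d^\pi_\beta=(1-\gamma)\sum_{n\ge0}\gamma^n\beta(P\pi)^n,\qquad
g(\theta,\pi)=\int(Q_\theta-\mathrm T^\pi Q_\theta)\,\phi\;d^\pi_\beta(ds,da).
\]
The law of the next state, $\nu^\pi:=d^\pi_\beta P$, will also be needed.
The series defining $d^\pi_\beta$ gives
\begin{equation}\label{eq:occ}
\nu^\pi=\beta PD^\pi,\qquad d^\pi_\beta(ds,da)=(1-\gamma)\beta(ds,da)+\gamma\,\nu^\pi(ds)\pi(da|s).
\end{equation}

\section{Dynamics}

Let $\eta:[0,\infty)\to(0,\infty)$ be measurable and locally bounded, and put $\eta_\infty=\liminf_{t\to\infty}\eta_t\in[0,\infty]$.
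We do not require $\eta$ to be monotone.
The actor-critic flow of \cite{ZSS} is
\begin{equation}\label{eq:flow}
\frac{d\theta_t}{dt}=-\eta_t\,g(\theta_t,\pi_t),\qquad
\partial_t\ln\frac{d\pi_t}{d\mu}=-A_t,\qquad A_t:=A(\theta_t,\pi_t),
\end{equation}
with $\theta_0\in\mathbb R^N$ and $\pi_0\in\Pi_\mu$.
Here $\theta$ is locally absolutely continuous and the log-density is a $C^1$ curve in $B_b(S\times A)$.
Relations involving $d\theta_t/dt$ are understood for almost every $t$.
The following assumptions are those of \cite{ZSS}, and they are in force throughout.

\begin{assumption}[$Q^\pi_\tau$-realisability]\label{as:real}
Each $\pi\in\Pi_\mu$ has a parameter $\theta_\pi\in\mathbb R^N$ with $Q^\pi_\tau=Q_{\theta_\pi}$ on $S\times A$.
\end{assumption}

\begin{assumption}\label{as:phi}
The features satisfy $|\phi|\le1$ on $S\times A$.
\end{assumption}

\begin{assumption}\label{as:eig}
The least eigenvalue $\lambda_\beta$ of $\int\phi\phi^\top d\beta$ is positive.
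\end{assumption}

We abbreviate
\[
\Lambda:=\lambda_\beta(1-\gamma)^2\le1,\qquad \theta^*:=\theta_{\pi^*},\qquad f_0:=\ln\frac{d\pi_0}{d\mu}.
\]

\begin{lemma}\label{lem:ode}
Data in $\mathbb R^N\times\Pi_\mu$, prescribed at any time $t_0\ge0$, determine a unique solution of \eqref{eq:flow} on $[0,\infty)$.
It satisfies
\begin{equation}\label{eq:p}
\pi_t\propto\exp\big(e^{-\tau t}f_0-\inner{p_t}{\phi}\big)\mu,\qquad p_t=\int_0^te^{-\tau(t-u)}\theta_u\,du.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:ode}.

The dissipation of the critic is governed by the quadratic form
$\mathcal E^\pi(F)=\int F\,(F-\gamma P\pi F)\,d^\pi_\beta(ds,da)$.

\begin{lemma}\label{lem:dirichlet}
For all $\pi\in\Pi_\mu$ and $F\in B_b(S\times A)$,
\[
\mathcal E^\pi(F)\ge\frac{1-\gamma}2\Big(\|F\|_\beta^2+\|F\|^2_{d^\pi_\beta}\Big)+\frac\gamma2\int\Var_\pi(F)\,d\nu^\pi .
\]
In particular $\mathcal E^\pi(Q_\theta)\ge\Lambda|\theta|^2$.
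\end{lemma}
The proof is in Appendix~\ref{app:dirichlet}.
The variance term carries no factor $1-\gamma$.
This matters because the actor is affected only by the way the critic's error varies across actions.

\section{Stability}

Our first step is to bound the entropy along the flow uniformly in time.
We begin by showing that, in the presence of regularisation, realisability forces the linear MDP structure of \cite{JYWJ}.

\begin{lemma}\label{lem:linear}
If $\mu$ is not a point mass, then $Pf\in\{Q_\theta:\theta\in\mathbb R^N\}$ for every $f\in B_b(S)$, and
$|Pf|_\infty\le\lambda_\beta^{-1}\int|f|\,d(\beta P)$.
\end{lemma}
The proof is in Appendix~\ref{app:linear}.
The next definition measures how strongly a log-linear policy can concentrate.

\begin{definition}\label{def:L}
For $r\ge0$ let
\[
\ell_r(s)=\sup_{|p|\le r}\ \esssup_{a\sim\mu}\ \ln\frac{e^{-\inner{p}{\phi(s,a)}}}{\int e^{-\inner{p}{\phi(s,a')}}\mu(da')},
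\qquad L(r)=\big|P[\ell_r^2]\big|_\infty^{1/2}.
\]
Set $r_*=\sup\{r\ge0:\sqrt\Lambda\,\tau r\le|c|_\infty+\tau L(r)\}$ and $L_*=L(r_*)$.
\end{definition}

\begin{lemma}\label{lem:L}
The function $L$ is continuous and non-decreasing, and $L(r)=o(r)$ as $r\to\infty$.
Hence $r_*$ and $L_*$ are finite. Moreover:
\begin{enumerate}
\item[(i)] $\tau L_*\to0$ as $\tau\to0$ with the other data fixed.
\item[(ii)] If $A$ is finite, then $L_*\le\ln(1/\min_a\mu(a))$.
\item[(iii)] Suppose that $K,d\ge1$ and $\mu\{a':|\phi(s,a')-\phi(s,a)|\le\delta\}\ge(\delta/K)^d$ for all $(s,a)$ and $\delta\in(0,1]$. Then
\[
L_*\le1+2d\ln\frac{2dK(1+|c|_\infty/\tau)}{\sqrt\Lambda}.
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:L}.
Part (iii) covers $A=[0,1]^d$ with Lebesgue measure and features that are Lipschitz in the action, uniformly in the state.

The convergence proof depends on the policy through the root mean square of its running cost,
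\[
R(\pi):=\big|P\pi[(c^\pi)^2]\big|_\infty^{1/2}.
\]

\begin{theorem}\label{thm:stability}
Let $\eta_\infty>0$. Along every solution of \eqref{eq:flow}, both $|\theta_t|$ and $|\ln\frac{d\pi_t}{d\mu}|_\infty$ are bounded on $[0,\infty)$, and
\[
\limsup_{t\to\infty}R(\pi_t)\le|c|_\infty+\tau(1+L_*).
\]
\end{theorem}
The proof is in Appendix~\ref{app:stability}.

\section{Convergence}

Two further estimates lead to the main theorem.
The first bounds the speed of the critic's target by the Fisher--Rao speed of the actor.

\begin{lemma}\label{lem:target}
Along every solution of \eqref{eq:flow},
\begin{equation}\label{eq:Vdot}
\frac d{dt}V^{\pi_t}_\tau=-\frac1{1-\gamma}D^{\pi_t}\pi_t\big[A_tA^{\pi_t}_\tau\big],
\qquad
\Big\|\frac d{dt}Q^{\pi_t}_\tau\Big\|_\beta^2\le\frac{\gamma^2R(\pi_t)^2}{(1-\gamma)^3}\int\pi_t[A_t^2]\,d\nu^{\pi_t}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:target}.
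The identity in \eqref{eq:Vdot} is known from \cite{KLSSZ,ZSS}.

The second estimate provides a Lyapunov function. Put
\[
J_t=V^{\pi_t}_\tau(\beta P)-V^*_\tau(\beta P),\qquad H_t=\int\KL(\pi^*|\pi_t)\,d\nu^{\pi^*}.
\]
We measure the gap from $\beta P$ so that the increase in $J_t$ caused by the critic's error is offset by the variance term in Lemma~\ref{lem:dirichlet}.

\begin{theorem}\label{thm:lyap}
Let $\bar\eta\ge\tau$ and $q\in(0,1)$. Suppose that $\eta_t\ge\bar\eta$ and $R(\pi_t)\le q\bar\eta\Lambda$ for all $t\ge t_0$.
With $b=\frac12(1-q^2)(1-\gamma)\lambda_\beta$, the function
\[
U_t=\frac{|\theta_t-\theta_{\pi_t}|^2}{2\bar\eta}+\gamma(1-\gamma)J_t+\frac{b\tau}2H_t
\]
satisfies $U_t\le e^{-b\tau(t-t_0)/2}\,U_{t_0}$ for all $t\ge t_0$.
\end{theorem}
The proof is in Appendix~\ref{app:lyap}.

The exponent in Theorem~\ref{thm:lyap} is small.
However, the error of the policy forces the equation for $\theta_t-\theta^*$ only at second order, so the exponent can be doubled repeatedly.
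This gives our main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:real}--\ref{as:eig} hold, let $\gamma\in(0,1)$ and $\tau>0$, and suppose that
\begin{equation}\label{eq:cond}
\lambda_\beta(1-\gamma)^2\,\eta_\infty>|c|_\infty+\tau(1+L_*).
\end{equation}
For every $\theta_0\in\mathbb R^N$ and $\pi_0\in\Pi_\mu$ there is $C<\infty$ such that, for all $t\ge0$,
\[
\big|V^{\pi_t}_\tau-V^*_\tau\big|_\infty\le Ce^{-2\tau t},\qquad
\Big|\ln\frac{d\pi_t}{d\pi^*}\Big|_\infty+|\theta_t-\theta^*|\le Ce^{-\tau t}.
\]
Furthermore there is $\xi_\infty\in B_b(S\times A)$ such that, uniformly on $S$,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}e^{2\tau t}\big(V^{\pi_t}_\tau-V^*_\tau\big)=\frac{\tau}{2(1-\gamma)}D^{\pi^*}\Var_{\pi^*}(\xi_\infty).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
Condition \eqref{eq:cond} holds whenever $\eta_t\to\infty$, however slowly, so it covers the schedule in \eqref{eq:old}.
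The initial separation required in \cite[Theorem 6.3]{ZSS} is $\eta_0\Lambda>1+\sqrt\gamma$.
If $|c|_\infty\le1$ and $\tau$ is small, Lemma~\ref{lem:L}(i) shows that this already implies \eqref{eq:cond} for the constant schedule $\eta_t=\eta_0$.
\end{remark}

\section{Sharpness}

We first show that the exponent $2\tau$ is attained in every non-trivial problem.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $\mu$ is not a point mass.
Then there are initial data for which the limit \eqref{eq:limit} is bounded away from zero on $S$.
\end{theorem}
The proof is in Appendix~\ref{app:rate}.
Next we show that a slower critic can prevent convergence altogether.

\begin{theorem}\label{thm:cycle}
There is an absolute constant $\kappa>0$ with the following property.
Let $\gamma\in[\frac12,1)$, $\lambda\in(0,\kappa]$ and $\tau,\eta,M>0$ satisfy
\begin{equation}\label{eq:slow}
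\lambda(1-\gamma)^2\eta+(1-\gamma)\tau\le\kappa M.
\end{equation}
Let $A$ be the unit circle and $\mu$ the uniform measure.
There are an MDP with ten states, features in $\mathbb R^{11}$ and a measure $\beta$ of full support such that:
\begin{enumerate}
\item[(i)] Assumptions \ref{as:real}--\ref{as:eig} hold, $\lambda\le\lambda_\beta\le\lambda/\kappa$, $|c|_\infty=M$, and $\phi$ is $1$-Lipschitz in the action.
\item[(ii)] The flow \eqref{eq:flow} with $\eta_t\equiv\eta$ has a non-constant periodic solution along which, for some $\rho\in\mathcal P(S)$,
\[
V^{\pi_t}_\tau(\rho)-V^*_\tau(\rho)\ge\frac{M}{3(1-\gamma)}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:cycle}.
In the example, playing $a$ at a decision state labelled by a unit vector $u$ costs a multiple of $\inner au$.
The actor plays close to a rotating direction which does not depend on $u$.
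On such data the cost looks almost like a function of the state alone, and the critic records it as one, so the actor learns nothing about it.
Bootstrapping at an earlier layer of states maintains this error and keeps the direction turning.

\begin{corollary}\label{cor:sharp}
Let $\gamma\in[\frac12,1)$ and $\lambda\in(0,\kappa]$, and let $\tau/M$ be sufficiently small in terms of $\gamma$ and $\lambda$.
There are a problem as in Theorem~\ref{thm:cycle}(i) and a constant separation $\eta$ with
\[
\lambda_\beta(1-\gamma)^2\eta>\frac\kappa4\big(|c|_\infty+\tau(1+L_*)\big)
\]
for which the conclusion of Theorem~\ref{thm:cycle}(ii) holds.
\end{corollary}

On a general action space the cost can be absorbed into the entropy.
As a result, no finite threshold depending only on $\gamma$, $\tau$, $\lambda_\beta$, $N$ and $|c|_\infty$ guarantees convergence.

\begin{corollary}\label{cor:zero}
Let $\gamma\in[\frac12,1)$, $\lambda\in(0,\kappa]$ and $\tau,\eta>0$.
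There is a problem with $c=0$, $N=11$ and $\lambda_\beta=\lambda$, satisfying Assumptions \ref{as:real}--\ref{as:eig}, in which the flow with $\eta_t\equiv\eta$ has a periodic solution whose optimality gap is bounded away from zero.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cors}.

\section{Limitations}

Our results concern continuous time, exact integrals and a linear critic.
The constant $C$ in Theorem~\ref{thm:main} depends on the problem, the schedule and the initial data, and we have not made it explicit.

The sharpness of \eqref{eq:cond} is a worst-case statement for $\gamma\ge1/2$ and small $\tau/|c|_\infty$, and $\kappa$ is far from optimised.
We show that an entropy term is necessary, but not that $\tau(1+L_*)$ is the smallest possible one.
Finally, we do not determine whether the periodic orbits attract nearby solutions.

\appendix

\section{Known properties of MDPs}\label{app:known}

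We use the dynamic programming principle from \cite{KLSSZ}, restated in \cite[Theorem A.1]{ZSS}.

\begin{theorem}[Dynamic programming]
The optimal value function $V^*_\tau$ is bounded.
With $Q^*_\tau=c+\gamma PV^*_\tau$, the formula $\pi^*=\exp(-(Q^*_\tau-V^*_\tau)/\tau)\mu$ defines a policy which is optimal at every state.
\end{theorem}

In particular $\pi^*\in\Pi_\mu$ and $A^{\pi^*}_\tau=0$.
For $\pi,\pi'\in\Pi_\mu$ the definitions give
$(I-\gamma\pi'P)(V^{\pi'}_\tau-V^\pi_\tau)=\pi'A^\pi_\tau+\tau\KL(\pi'|\pi)$.
This is the performance difference lemma of \cite{KLSSZ},
\begin{equation}\label{eq:pd}
(1-\gamma)(V^{\pi'}_\tau-V^\pi_\tau)=D^{\pi'}\big[\pi'A^\pi_\tau+\tau\KL(\pi'|\pi)\big],
\end{equation}
and a special case is
\begin{equation}\label{eq:gap}
(1-\gamma)(V^\pi_\tau-V^*_\tau)=\tau D^\pi\KL(\pi|\pi^*).
\end{equation}
Let $Z=Q_{\theta-\theta^*}$. Since $Q^*_\tau+\tau\ln\frac{d\pi}{d\mu}=V^*_\tau+\tau\ln\frac{d\pi}{d\pi^*}$, we also have
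\begin{equation}\label{eq:centred}
\begin{aligned}
A(\theta,\pi)&=Z+\tau\ln\frac{d\pi}{d\pi^*}-\pi\Big[Z+\tau\ln\frac{d\pi}{d\pi^*}\Big],\\
Q_\theta-\mathrm T^\pi Q_\theta&=Z-\gamma P\pi Z-\gamma\tau P\KL(\pi|\pi^*).
\end{aligned}
\end{equation}

\section{Auxiliary results}

Assumptions \ref{as:phi} and \ref{as:eig} give $\lambda_\beta|\theta|^2\le\|Q_\theta\|_\beta^2\le|\theta|\int|Q_\theta|\,d\beta$. Hence
\begin{equation}\label{eq:norms}
|Q_\theta|_\infty\le|\theta|\le\min\Big\{\lambda_\beta^{-1/2}\|Q_\theta\|_\beta,\ \lambda_\beta^{-1}\int|Q_\theta|\,d\beta\Big\}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:ode}}\label{app:ode}
\begin{proof}
Take $t_0=0$ first.
Modulo functions of $s$ alone, the actor equation for the log-density $f_t$ reads $\partial_tf_t=-\tau f_t-Q_{\theta_t}$, which gives \eqref{eq:p}.
Conversely, if $\pi_t$ is defined by \eqref{eq:p}, then $\partial_tf_t$ and $-A_t$ differ by a function of $s$.
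Both have mean zero under $\pi_t$, so they agree.

Thus \eqref{eq:flow} is equivalent to an ordinary differential equation for $(\theta,p)\in\mathbb R^{2N}$, with $\dot p=\theta-\tau p$ and $p_0=0$.
The map $f\mapsto f-\ln\int e^fd\mu$ is smooth on $B_b(S\times A)$, and $(I-\gamma P\pi)^{-1}$ depends smoothly on the density of $\pi$.
So the vector field is locally Lipschitz in $(\theta,p)$, locally uniformly in $t$.
It has linear growth, because $|g|\le2|\theta|+|c|_\infty+2\tau(|p|+e^{-\tau t}|f_0|_\infty)$.
Existence and uniqueness on $[0,\infty)$ follow.
The same argument, run forwards and backwards in time, applies to data given at $t_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dirichlet}}\label{app:dirichlet}
\begin{proof}
Draw $X\sim d^\pi_\beta$, then $s'\sim P(\cdot|X)$, then $a'\sim\pi(\cdot|s')$, and put $X'=(s',a')$.
By \eqref{eq:occ}, $\gamma\,\mathbb EF(X')^2=\|F\|^2_{d^\pi_\beta}-(1-\gamma)\|F\|_\beta^2$. Therefore
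\begin{align*}
\mathcal E^\pi(F)&=\mathbb EF(X)^2-\frac\gamma2\mathbb EF(X)^2-\frac\gamma2\mathbb EF(X')^2+\frac\gamma2\mathbb E\big(F(X')-F(X)\big)^2\\
&=\frac{1-\gamma}2\Big(\|F\|^2_{d^\pi_\beta}+\|F\|_\beta^2\Big)+\frac\gamma2\mathbb E\big(F(X')-F(X)\big)^2 .
\end{align*}
Given $(X,s')$, the last square has conditional mean at least $\Var_\pi(F)(s')$, and $s'$ has law $\nu^\pi$.
This proves the first claim.
The second follows from $\|Q_\theta\|_\beta^2\ge\lambda_\beta|\theta|^2$ and $d^\pi_\beta\ge(1-\gamma)\beta$.
\end{proof}

\section{Proof of Stability Results}

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}
\begin{proof}
Since $A$ is Polish and $\mu$ is not a point mass, there is a Borel set $B$ with $0<\mu(B)<1$.
The log-density of $\pi^*$ is bounded, so $\pi^*(B|s)$ stays in a compact subset of $(0,1)$.
For $x\in[0,1]$ let $\pi^x\propto e^{x\mathbf 1_B}\pi^*$.
The number $\KL(\pi^1|\pi^*)(s)$ is a continuous positive function of $\pi^*(B|s)$.
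We may therefore fix $0<\varepsilon<\tau\inf_s\KL(\pi^1|\pi^*)(s)$.

Let $f:S\to[\gamma,1]$ be measurable and define
\[
\Psi(s,x)=\tau\KL(\pi^x|\pi^*)(s)-\varepsilon\big(f-\gamma\pi^xPf\big)(s).
\]
This is measurable in $s$ and continuous in $x$, and $\Psi(s,0)\le0<\Psi(s,1)$.
Its least zero $x(s)$ is measurable, because $x(s)\le u$ if and only if $\max_{[0,u]}\Psi(s,\cdot)\ge0$.
The policy $\pi(\cdot|s)=\pi^{x(s)}(\cdot|s)$ lies in $\Pi_\mu$ and satisfies $\tau\KL(\pi|\pi^*)=\varepsilon(I-\gamma\pi P)f$.
By \eqref{eq:gap}, $V^\pi_\tau-V^*_\tau=\varepsilon f$, and so
\[
\gamma\varepsilon Pf=Q^\pi_\tau-Q^*_\tau=Q_{\theta_\pi-\theta^*}.
\]
Functions with values in $[\gamma,1]$ span $B_b(S)$, which proves the first claim.
The second follows from \eqref{eq:norms} and $|Pf|\le P|f|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:L}}\label{app:L}
\begin{proof}
The essential supremum in Definition~\ref{def:L} is non-negative, vanishes at $p=0$ and is $2$-Lipschitz in $p$.
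It is measurable in $s$, being the limit of the logarithms of the $L^n(\mu)$ norms of the density.
Thus $\ell_r$ is measurable, $0\le\ell_r\le2r$, and $r\mapsto\ell_r(s)$ is non-decreasing and $2$-Lipschitz.
By Minkowski's inequality $L$ is also non-decreasing and $2$-Lipschitz.

Fix $s$ and $\delta>0$.
The image of $\mu$ under $\phi(s,\cdot)$ has compact support.
Covering the support by finitely many balls of radius $\delta/2$ centred in it, we find $m>0$ such that every ball of radius $\delta$ centred in the support has mass at least $m$.
Restricting the integral in Definition~\ref{def:L} to the $a'$ with $|\phi(s,a')-\phi(s,a)|\le\delta$ gives
\begin{equation}\label{eq:ball}
\ell_r(s)\le r\delta+\ln(1/m).
\end{equation}
Hence $\ell_r(s)/r\to0$ for each $s$.
If $\mu$ is a point mass, then $L=0$.
Otherwise Lemma~\ref{lem:linear} and dominated convergence yield
\[
\frac{L(r)^2}{r^2}\le\frac1{\lambda_\beta}\int\frac{\ell_r^2}{r^2}\,d(\beta P)\longrightarrow0 .
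\]
So $r_*<\infty$, and by continuity $\sqrt\Lambda\,\tau r_*\le|c|_\infty+\tau L_*$.

For (i), note that $L$ does not depend on $\tau$.
For each $\delta\in(0,1)$ there is $C_\delta$ with $L(r)\le\delta\sqrt\Lambda\,r+C_\delta$.
Then $(1-\delta)\tau L_*\le\delta|c|_\infty+\tau C_\delta$. Let $\tau\to0$ and then $\delta\to0$.
Part (ii) holds because every probability density with respect to $\mu$ is at most $1/\min_a\mu(a)$.

For (iii), use \eqref{eq:ball} with $\delta=1/(1+r)$ and $m=(\delta/K)^d$ to get $L(r)\le1+d\ln(K(1+r))$.
Since $1+r_*\le(1+|c|_\infty/\tau)(1+L_*)/\sqrt\Lambda$,
\[
L_*\le1+d\ln\frac{K(1+|c|_\infty/\tau)}{\sqrt\Lambda}+d\ln(1+L_*).
\]
Insert $d\ln(1+L_*)\le d\ln(2d)+\frac12(1+L_*)-d$ and rearrange.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stability}}\label{app:stability}
\begin{proof}
By \eqref{eq:p}, for every $s$ and $\mu$-almost every $a$,
\begin{equation}\label{eq:logbound}
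\ln\frac{d\pi_t}{d\mu}(s,a)\le\bar\ell_t(s):=\ell_{|p_t|}(s)+2e^{-\tau t}|f_0|_\infty .
\end{equation}
Consequently
\[
|c+\gamma\tau P\KL(\pi_t|\mu)|_\infty\le m_t:=|c|_\infty+\tau L(|p_t|)+2\tau e^{-\tau t}|f_0|_\infty .
\]
Lemma~\ref{lem:dirichlet} and Young's inequality give
\begin{equation}\label{eq:thetadrift}
\frac d{dt}|\theta_t|^2\le-2\eta_t\Big(\mathcal E^{\pi_t}(Q_{\theta_t})-m_t\|Q_{\theta_t}\|_{d^{\pi_t}_\beta}\Big)
\le-\eta_t(1-\gamma)\lambda_\beta\Big(|\theta_t|^2-\frac{m_t^2}\Lambda\Big).
\end{equation}
Let $r_T=\sup_{t\le T}|p_t|$. From \eqref{eq:p} and \eqref{eq:thetadrift},
\[
\tau r_T\le\sup_{t\le T}|\theta_t|\le|\theta_0|+\Lambda^{-1/2}\big(|c|_\infty+\tau L(r_T)+2\tau|f_0|_\infty\big).
\]
As $L(r)=o(r)$, the numbers $r_T$ are bounded in $T$.
It follows that $\theta_t$ and the log-density are bounded.

Now let $r=\limsup_t|p_t|$.
Since $\int_0^\infty\eta_t\,dt=\infty$, the same two relations give
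\[
\sqrt\Lambda\,\tau r\le\sqrt\Lambda\,\limsup_t|\theta_t|\le\limsup_tm_t\le|c|_\infty+\tau L(r).
\]
Thus $r\le r_*$ and $\limsup_tm_t\le|c|_\infty+\tau L_*$.
Finally $x\ln^2x\le1$ on $(0,1]$, so \eqref{eq:logbound} implies $\pi_t\big[\ln^2\frac{d\pi_t}{d\mu}\big]\le1+\bar\ell_t^{\,2}$.
Minkowski's inequality then gives $R(\pi_t)\le m_t+\tau$.
\end{proof}

\section{Proof of Convergence Results}

\subsection{Proof of Lemma \ref{lem:target}}\label{app:target}
\begin{proof}
Write $\pi=\pi_t$ and $V=V^{\pi_t}_\tau=(I-\gamma\pi P)^{-1}\pi c^\pi$, which is a $C^1$ curve in $B_b(S)$.
Let $G=c^\pi+\gamma PV$, so that $V=\pi G$ and $A^\pi_\tau=G-V$.
Differentiating $V=\pi G$ and using $\pi A_t=0$ gives
$\dot V=-\pi[A_tA^\pi_\tau]+\gamma\pi P\dot V$.
This is the identity in \eqref{eq:Vdot}.

By convexity of the square, $G^2\le(c^\pi)^2/(1-\gamma)+\gamma P[V^2]$. Hence
\[
\pi[(A^\pi_\tau)^2]=\pi[G^2]-V^2\le\frac{\pi[(c^\pi)^2]}{1-\gamma}-(I-\gamma\pi P)[V^2].
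\]
Apply $PD^\pi=(1-\gamma)\sum_n\gamma^n(P\pi)^nP$.
The last term becomes $-(1-\gamma)P[V^2]\le0$, and so
\[
PD^\pi\pi[(A^\pi_\tau)^2]\le\frac{R(\pi)^2}{1-\gamma}.
\]
Since $\frac d{dt}Q^{\pi_t}_\tau=\gamma P\dot V$, the Cauchy--Schwarz inequality for the Markov kernel $PD^\pi\pi$ gives
\[
\Big|\frac d{dt}Q^{\pi_t}_\tau\Big|^2\le\frac{\gamma^2R(\pi)^2}{(1-\gamma)^3}\,PD^\pi\pi[A_t^2].
\]
Integrate against $\beta$ and use \eqref{eq:occ}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lyap}}\label{app:lyap}
\begin{proof}
By \eqref{eq:norms}, $t\mapsto\theta_{\pi_t}$ is $C^1$.
Fix $t\ge t_0$ and put $e=\theta_t-\theta_{\pi_t}$, $E=Q_e$ and
\[
x^2=(1-\gamma)\|E\|_\beta^2,\qquad y^2=\gamma\int\pi_t[A_t^2]\,d\nu^{\pi_t},\qquad v=\gamma\int\Var_{\pi_t}(E)\,d\nu^{\pi_t},
\]
with $x,y\ge0$. Note that $A_t-A^{\pi_t}_\tau=E-\pi_tE$.

Since $Q^{\pi_t}_\tau$ is fixed by $\mathrm T^{\pi_t}$, we have $\inner{g(\theta_t,\pi_t)}{e}=\mathcal E^{\pi_t}(E)\ge0$.
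By \eqref{eq:norms} and Lemma~\ref{lem:target},
\[
\frac1{\bar\eta}\Big|\inner{e}{\tfrac d{dt}\theta_{\pi_t}}\Big|
\le\frac{\|E\|_\beta}{\bar\eta\lambda_\beta}\Big\|\frac d{dt}Q^{\pi_t}_\tau\Big\|_\beta
\le\frac{R(\pi_t)}{\bar\eta\Lambda}\,xy\le qxy .
\]
Together with $\eta_t\ge\bar\eta$ and Lemma~\ref{lem:dirichlet}, this yields
\[
\frac d{dt}\frac{|e|^2}{2\bar\eta}\le-\frac{x^2}2-\frac v2+qxy .
\]
On the other hand $-2A_tA^{\pi_t}_\tau\le(A_t-A^{\pi_t}_\tau)^2-A_t^2$, so \eqref{eq:Vdot} and \eqref{eq:occ} give
\[
\gamma(1-\gamma)\dot J_t=-\gamma\int\pi_t[A_tA^{\pi_t}_\tau]\,d\nu^{\pi_t}\le\frac v2-\frac{y^2}2 .
\]
When we add the last two inequalities $v$ cancels. Using $2qxy\le q^2x^2+y^2$ we obtain
\begin{equation}\label{eq:W}
\frac d{dt}\Big(\frac{|e|^2}{2\bar\eta}+\gamma(1-\gamma)J_t\Big)\le-\frac{1-q^2}2x^2\le-b|e|^2 .
\end{equation}

For $H_t$ we argue as in \cite[Theorem 6.1]{ZSS}.
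By \eqref{eq:pd} with $\pi'=\pi^*$,
\[
\dot H_t=\int\pi^*A_t\,d\nu^{\pi^*}=-(1-\gamma)J_t-\tau H_t+\int(\pi^*E-\pi_tE)\,d\nu^{\pi^*}.
\]
Pinsker's inequality gives $|\pi^*E-\pi_tE|\le|e|\sqrt{2\KL(\pi^*|\pi_t)}\le|e|^2/\tau+\frac\tau2\KL(\pi^*|\pi_t)$. Hence
\[
\dot H_t\le-(1-\gamma)J_t-\frac\tau2H_t+\frac{|e|^2}\tau .
\]
Multiplying by $b\tau/2$ and adding \eqref{eq:W},
\[
\dot U_t\le-\frac b2|e|^2-\frac{b\tau}2(1-\gamma)J_t-\frac{b\tau^2}4H_t\le-\frac{b\tau}2U_t .
\]
The last step uses $J_t,H_t\ge0$, $\bar\eta\ge\tau$ and $b\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Choose a finite $\bar\eta<\eta_\infty$ with $\bar\eta\Lambda>|c|_\infty+\tau(1+L_*)$, and then choose $\bar\alpha$ with
$\tau<\bar\alpha<\min\{2\tau,\bar\eta\Lambda\}$.
Let $z_t=\theta_t-\theta^*$.

\emph{Step 1: exponential convergence at some rate.}
By Theorem~\ref{thm:stability}, the hypotheses of Theorem~\ref{thm:lyap} hold for some $q<1$ from some time on.
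Since $Q^{\pi_t}_\tau\ge Q^*_\tau$, inequality \eqref{eq:norms} gives $|\theta_{\pi_t}-\theta^*|\le\gamma J_t/\lambda_\beta$.
Hence $|z_t|=O(e^{-b\tau t/4})$.

\emph{Step 2: a quadratic estimate.}
Fix any $t_0$ such that $\eta_t\ge\bar\eta$ for $t\ge t_0$, and any $\xi_{t_0}\in B_b(S\times A)$ with $\pi_{t_0}\propto e^{\xi_{t_0}}\pi^*$.
By \eqref{eq:centred} we have $\pi_t\propto e^{\xi_t}\pi^*$, where
\begin{equation}\label{eq:xi}
e^{\tau(t-t_0)}\xi_t=\xi_{t_0}-\int_{t_0}^te^{\tau(u-t_0)}Q_{z_u}\,du .
\end{equation}
Let $\pi_{t,x}\propto e^{x\xi_t}\pi^*$ and $\psi(x)=\ln\pi^*[e^{x\xi_t}]$. Then
\begin{equation}\label{eq:KLquad}
\KL(\pi_t|\pi^*)=\psi'(1)-\psi(1)=\int_0^1x\Var_{\pi_{t,x}}(\xi_t)\,dx\le\tfrac12|\xi_t|_\infty^2 .
\end{equation}
By \eqref{eq:centred} and Lemma~\ref{lem:dirichlet}, it follows that where $z_t\neq0$,
\[
\frac d{dt}|z_t|\le-\eta_t\Big(\Lambda|z_t|-\frac\tau2|\xi_t|_\infty^2\Big).
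\]
Suppose that $0<\alpha\le\bar\alpha$ and $|\xi_t|_\infty^2\le Ke^{-\alpha(t-t_0)}$ on $[t_0,T)$.
Then $Y_t=e^{\alpha(t-t_0)}|z_t|$ satisfies $\dot Y_t\le-\eta_t\big((\Lambda-\bar\alpha/\bar\eta)Y_t-\tau K/2\big)$ where it is positive. Therefore
\begin{equation}\label{eq:double}
|z_t|\le\max\{|z_{t_0}|,C_0K\}\,e^{-\alpha(t-t_0)}\quad\text{on }[t_0,T),\qquad C_0:=\frac\tau{2(\Lambda-\bar\alpha/\bar\eta)} .
\end{equation}

\emph{Step 3: doubling the exponent.}
Suppose that $|z_t|=O(e^{-\alpha t/2})$ with $0<\alpha\le\bar\alpha$.
As $\alpha/2<\tau$, formula \eqref{eq:xi} gives $|\xi_t|_\infty=O(e^{-\alpha t/2})$.
Then \eqref{eq:double} gives $|z_t|=O(e^{-\alpha t})$.
By Step 1 we can start from $\alpha=2^{-n}\bar\alpha$ with $n$ large.
After finitely many repetitions we reach $|z_t|=O(e^{-\bar\alpha t})$.

\emph{Step 4: conclusion.}
Since $\bar\alpha>\tau$, the integral in \eqref{eq:xi} converges in $B_b(S\times A)$.
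So $e^{\tau t}\xi_t$ has a uniform limit $\xi_\infty$.
The two bounds in the theorem follow from $|\ln\frac{d\pi_t}{d\pi^*}|_\infty\le2|\xi_t|_\infty$, \eqref{eq:KLquad} and \eqref{eq:gap}, after enlarging $C$ to cover $[0,t_0]$.
The densities $d\pi_{t,x}/d\pi^*$ tend to one uniformly in $(s,a)$ and $x\in[0,1]$.
Hence $e^{2\tau t}\KL(\pi_t|\pi^*)\to\frac12\Var_{\pi^*}(\xi_\infty)$ uniformly, and $D^{\pi_t}\to D^{\pi^*}$ in operator norm.
Now \eqref{eq:gap} gives \eqref{eq:limit}.
\end{proof}

\section{Proof of Sharpness Results}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Take $\bar\eta$, $\bar\alpha$, $t_0$ and $C_0$ as in Appendix~\ref{app:main}. They do not depend on the solution.
Let $B$ be a Borel set with $0<\mu(B)<1$, so that $\inf_s\Var_{\pi^*}(\mathbf 1_B)(s)>0$.
By Lemma~\ref{lem:ode}, for each $\varepsilon>0$ there is a solution on $[0,\infty)$ with $z_{t_0}=0$ and $\xi_{t_0}=\varepsilon\mathbf 1_B$.

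Let $[t_0,T)$ be the maximal interval on which $|\xi_t|_\infty<2\varepsilon e^{-\tau(t-t_0)}$.
There \eqref{eq:double} applies with $\alpha=\bar\alpha$ and $K=4\varepsilon^2$, and \eqref{eq:xi} gives
\[
\big|e^{\tau(t-t_0)}\xi_t-\varepsilon\mathbf 1_B\big|_\infty\le\frac{4C_0\varepsilon^2}{\bar\alpha-\tau}.
\]
For small $\varepsilon$ the right-hand side is below $\varepsilon/2$, which forces $T=\infty$.
Thus $e^{-\tau t_0}\xi_\infty=\varepsilon\mathbf 1_B+O(\varepsilon^2)$ uniformly.
For small $\varepsilon$ it follows that $\inf_s\Var_{\pi^*}(\xi_\infty)(s)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}}\label{app:cycle}
\begin{proof}
We identify $\mathbb C$ with $\mathbb R^2$, so that $\inner zw=\operatorname{Re}(\bar zw)$.
Let $\mathbb E_u$ denote the average over $u\in\{1,i,-1,-i\}$. Then
\begin{equation}\label{eq:avg}
\mathbb E_uu=0,\qquad\mathbb E_u\big[\inner zu u\big]=z/2\qquad(z\in\mathbb C).
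\end{equation}
Put $\epsilon=1/32$, $h=\epsilon^2$ and $k=1-h$.
For $|w|=1$ let $\mathsf m_w\in\mathcal P(A)$ be proportional to $e^{\chi\inner wa}\mu(da)$.
We choose the absolute constant $\chi>0$ so that $\int a\,\mathsf m_w(da)=kw$.
This is possible because the mean of $\mathsf m_1$ is real and moves continuously from $0$ towards $1$ as $\chi$ runs from $0$ to $\infty$.
The number $K_0=\KL(\mathsf m_w|\mu)$ does not depend on $w$.

\emph{Step 1: the MDP.}
The model has parameters $\alpha_1,\alpha_2,\zeta$ in the closed unit disc, to be chosen in Step 2, and we set $\alpha_3=i\epsilon$.
The states are $(0,u)$ and $(1,u)$ for $u\in\{1,i,-1,-i\}$, which we call layers $0$ and $1$, together with two absorbing states $+$ and $-$.
The remaining transitions are
\[
P\big((1,u')\,\big|\,(0,u),a\big)=\tfrac14\big(1+\inner{\zeta u}{u'}\big),\qquad
P\big(\pm\,\big|\,(1,u),a\big)=\tfrac12\big(1\pm\inner au\big).
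\]
The cost is $\pm M$ at the state $\pm$ and zero elsewhere.

Define $\varphi:S\times A\to\mathbb R^4\times\mathbb R\times\mathbb C^3$ by
\begin{align*}
\varphi((0,u),a)&=(1,0,0,0;\ 0;\ \alpha_1u,\alpha_2u,\alpha_3u),&
\varphi(+,a)&=(0,0,1,0;\ 0;\ 0,0,0),\\
\varphi((1,u),a)&=(0,1,0,0;\ \inner au;\ a,u,0),&
\varphi(-,a)&=(0,0,0,1;\ 0;\ 0,0,0).
\end{align*}
Then $|\varphi|\le2$.
The last coordinate divided by $\alpha_3$ equals $u$ on layer $0$ and zero elsewhere.
So the cost and all transition probabilities are real-linear functions of $\varphi$.
Hence so is $Q^\pi_\tau=c+\gamma PV^\pi_\tau$ for every $\pi\in\Pi_\mu$.

Under $\beta$ the action has law $\mu$ and is independent of the state.
The state law gives mass $1/2$ to layer $0$, mass $\gamma h/2$ to layer $1$ and the rest to $\{+,-\}$, uniformly within each group.

The matrix $\int\varphi\varphi^\top d\beta$ is positive definite.
Indeed, suppose that a linear function of $\varphi$ vanishes $\beta$-almost everywhere.
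On layer $1$ the functions $1$, $\inner au$ and the real coordinates of $a$ and $u$ are orthogonal, so their coefficients vanish.
Layer $0$ then removes the coefficients of the first and last coordinates, and the absorbing states remove the remaining two.
The matrix depends only on $(\gamma,\alpha_1,\alpha_2)$, and it is continuous on the compact set $\gamma\in[\frac12,1]$, $|\alpha_1|,|\alpha_2|\le1$.
Its least eigenvalue is therefore at least an absolute constant $\lambda_1\in(0,1]$.

Set
\[
\kappa=\frac{\lambda_1\epsilon}{10(1+\chi)},\qquad\sigma=\sqrt{\lambda/\lambda_1}\le\frac12,\qquad\phi=\sigma\varphi .
\]
Then $|\phi|\le1$, the map $\phi(s,\cdot)$ is $1$-Lipschitz, and $\lambda\le\lambda_\beta\le4\sigma^2\le\lambda/\kappa$. This proves (i).

\emph{Step 2: the parameters.}
Define, in this order,
\begin{gather*}
c_0=\frac{\gamma M}{1-\gamma},\qquad m=\frac{(1+h)c_0}k,\qquad\omega=\frac{h\eta\sigma^2\gamma(1-\gamma)}4,\\
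w_1=-(\tau+i\omega)\chi,\qquad w_2=w_3=m,\\
v_1=-\frac{k\operatorname{Re}w_1}{1+h},\qquad v_0=\gamma\big(v_1+k\operatorname{Re}w_1+\tau K_0\big),\\
F_1=2\int\big(v_1+\inner{w_1}a\big)\,a\,(h\mu+\mathsf m_1)(da),\qquad F_2=\frac{4hm}{1+h},\qquad F_3=0,
\end{gather*}
and finally
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{F_j+ihw_j}{\epsilon m}\quad(j=1,2,3),\qquad
\bar\zeta=\frac2{\gamma m}\Big(\gamma\epsilon m+\sum_{j=1}^3\bar\alpha_jw_j\Big).
\end{equation}
For $j=3$ this agrees with $\alpha_3=i\epsilon$.

We check that the other parameters lie in the unit disc.
By \eqref{eq:slow} and $m\ge c_0\ge M/(2(1-\gamma))$,
\[
|w_1|\le\chi(\tau+\omega)\le\frac{\chi\big((1-\gamma)\tau+\lambda(1-\gamma)^2\eta\big)}{\lambda_1(1-\gamma)}\le\frac{\epsilon M}{10(1-\gamma)}\le\frac{\epsilon m}5 .
\]
Also $|F_1|\le2(1+h)(|v_1|+|w_1|)\le(4+2h)|w_1|$.
Hence $|\alpha_1|\le5|w_1|/(\epsilon m)\le1$.
Moreover $|\alpha_2|\le5\epsilon$, and $|\zeta|\le4(\epsilon+\epsilon/5+5\epsilon+\epsilon)\le1$.

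\emph{Step 3: the orbit and the actor equation.}
Let $e_t=e^{i\omega t}$.
Let $\pi_t(\cdot|s)$ be $\mathsf m_{e_t}$ on layer $1$ and $\mu$ elsewhere.
Let $\theta_t=\vartheta_t/\sigma$, where
\[
\vartheta_t=\Big(v_0,\ v_1,\ \frac M{1-\gamma},\ -\frac M{1-\gamma};\ 0;\ w_1e_t,\ w_2e_t,\ w_3e_t\Big).
\]
Thus $Q_{\theta_t}=\inner{\vartheta_t}\varphi$.

Outside layer $1$, the function $Q_{\theta_t}$ does not depend on the action and $\pi_t=\mu$. So $A_t=0$ there, as required.
On layer $1$,
\[
-A_t=-\inner{(w_1+\tau\chi)e_t}{a-ke_t}=\inner{i\omega\chi e_t}{a}=\partial_t\ln\frac{d\pi_t}{d\mu},
\]
because $\inner{ie_t}{e_t}=0$ and the normalising constant of $\mathsf m_{e_t}$ does not depend on $t$.

\emph{Step 4: the critic equation.}
Let $\delta_t=Q_{\theta_t}-\mathrm T^{\pi_t}Q_{\theta_t}$. It vanishes at the absorbing states.
On layer $1$ we have $\mathrm T^{\pi_t}Q_{\theta_t}=c_0\inner au$, and hence
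\begin{equation}\label{eq:delta1}
\delta_t((1,u),a)=v_1+\inner{w_1e_t}a+\inner{me_t-c_0a}u .
\end{equation}
At $(1,u')$ the function $\pi_tQ_{\theta_t}+\tau\KL(\pi_t|\mu)$ equals $v_0/\gamma+\inner{me_t}{u'}$.
By \eqref{eq:avg}, $\mathrm T^{\pi_t}Q_{\theta_t}=v_0+\frac\gamma2\inner{\bar\zeta me_t}u$ at $(0,u)$.
At the same state $Q_{\theta_t}=v_0+\inner{\sum_j\bar\alpha_jw_je_t}u$.
The choice of $\zeta$ therefore gives
\begin{equation}\label{eq:delta0}
\delta_t((0,u),a)=-\gamma\epsilon m\inner{e_t}u .
\end{equation}

One transition maps the uniform law on layer $0$ to the uniform law on layer $1$.
So $d^{\pi_t}_\beta$ equals $\frac{1-\gamma}2\,\mathrm{Unif}\otimes\mu$ on layer $0$ and $\frac{\gamma(1-\gamma)}2\,\mathrm{Unif}\otimes(h\mu+\mathsf m_{e_t})$ on layer $1$.
The critic equation $\dot\vartheta_t=-\eta\sigma^2\int\delta_t\varphi\,d^{\pi_t}_\beta(ds,da)$ thus reads $\dot\vartheta_t=-(\omega/h)(I^0+I^1)$, where
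\[
I^0=\frac2\gamma\,\mathbb E_u\int(\delta_t\varphi)((0,u),a)\,\mu(da),\qquad
I^1=2\,\mathbb E_u\int(\delta_t\varphi)((1,u),a)\,(h\mu+\mathsf m_{e_t})(da).
\]
By \eqref{eq:avg} and \eqref{eq:delta0}, the five real coordinates of $I^0$ vanish and its $j$-th complex coordinate is $-\epsilon m\alpha_je_t$.
By \eqref{eq:avg} and \eqref{eq:delta1}, the coordinates of $I^1$ belonging to the features $1$, $\inner au$, $a$ and $u$ are, respectively,
\begin{align*}
2\int\big(v_1+\inner{w_1e_t}a\big)(h\mu+\mathsf m_{e_t})(da)&=2\big((1+h)v_1+k\operatorname{Re}w_1\big)=0,\\
\int\inner{me_t-c_0a}a\,(h\mu+\mathsf m_{e_t})(da)&=km-(1+h)c_0=0,\\
2\int\big(v_1+\inner{w_1e_t}a\big)\,a\,(h\mu+\mathsf m_{e_t})(da)&=F_1e_t,\\
\int(me_t-c_0a)\,(h\mu+\mathsf m_{e_t})(da)&=\big((1+h)m-kc_0\big)e_t=F_2e_t .
\end{align*}
The third line follows by the substitution $a\mapsto e_ta$, and the fourth uses $(1+h)^2-k^2=4h$.
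All other coordinates of $I^1$ are zero.

Hence the real coordinates of $I^0+I^1$ vanish.
By \eqref{eq:alpha}, its $j$-th complex coordinate is $(F_j-\epsilon m\alpha_j)e_t=-ihw_je_t$.
Multiplying by $-\omega/h$ gives $i\omega w_je_t$, which is the corresponding coordinate of $\dot\vartheta_t$.
So $(\theta_t,\pi_t)$ is a periodic solution of \eqref{eq:flow}, and it is not constant because $\omega>0$.

\emph{Step 5: the optimality gap.}
Let $\rho$ be uniform on layer $1$.
We have $V^{\pi_t}_\tau(1,u)=kc_0\inner{e_t}u+\tau K_0$, so $V^{\pi_t}_\tau(\rho)=\tau K_0$.
The policy that uses $\mathsf m_{-u}$ at $(1,u)$ and $\mu$ elsewhere has value $-kc_0+\tau K_0$ on layer $1$. Therefore
\[
V^{\pi_t}_\tau(\rho)-V^*_\tau(\rho)\ge kc_0\ge\frac M{3(1-\gamma)} .\qedhere
\]
\end{proof}

\subsection{Proof of Corollaries \ref{cor:sharp} and \ref{cor:zero}}\label{app:cors}
\begin{proof}[Proof of Corollary \ref{cor:sharp}]
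Choose $\eta$ with $\lambda(1-\gamma)^2\eta=\kappa M/2$. Then \eqref{eq:slow} holds whenever $\tau/M\le\kappa/2$.
The features given by Theorem~\ref{thm:cycle} are $1$-Lipschitz on the circle, so Lemma~\ref{lem:L}(iii) applies with $d=1$ and $K=4$. It gives
\[
L_*\le1+2\ln\frac{8(1+M/\tau)}{(1-\gamma)\sqrt\lambda}.
\]
Hence $\tau(1+L_*)<M$ when $\tau/M$ is small, and then
$\eta\Lambda\ge\kappa M/2>\frac\kappa4\big(M+\tau(1+L_*)\big)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
Use the construction of Appendix~\ref{app:cycle} with $M$ so large that \eqref{eq:slow} holds.
It remains to remove the cost and to adjust $\lambda_\beta$.

For each $s$ the measure $\pi^*(\cdot|s)$ has a continuous positive density.
So there is a homeomorphism $T_s$ of the circle that maps $\mu$ to $\pi^*(\cdot|s)$.
Define a new problem with the same $\mu$ by
\[
\tilde c=0,\qquad\tilde P(\cdot|s,a)=P(\cdot|s,T_sa),\qquad\tilde\phi(s,a)=\phi(s,T_sa).
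\]
Let $\tilde\beta$ and $\tilde\pi_t$ be the images of $\beta$ and $\pi_t$ under $(s,a)\mapsto(s,T_s^{-1}a)$.
The transitions are still linear in the features and the Gram matrix is unchanged, so the three assumptions hold.

The occupancy measures correspond under the same map, and
$\frac{d\tilde\pi_t}{d\mu}(s,a)=\frac{d\pi_t}{d\pi^*}(s,T_sa)$.
Thus the right-hand sides of \eqref{eq:centred} are the approximate advantage and the Bellman residual of the new problem at $(\theta_t-\theta^*,\tilde\pi_t)$.
This pair therefore solves the new flow.
By \eqref{eq:gap} its optimality gap equals that of $\pi_t$.

At this point $\lambda_{\tilde\beta}\ge\lambda$.
To obtain equality, multiply the indicator feature of the state $+$ by a factor in $(0,1]$.
The least eigenvalue depends continuously on the factor and tends to zero with it, so some factor gives the value $\lambda$.
The span of the features is unchanged.
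Along the orbit, both the coefficient of this feature and the Bellman residual at $+$ are zero, so the orbit is still a solution.
\end{proof}

\end{document}
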